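# THE OPTIMAL NUMBER OF DUAL EVALUATIONS FOR MINIMAX FRACTIONAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every evaluation of the dual function of a generalized fractional program is itself an optimization problem. We determine how many evaluations are needed to approximate the dual optimal value within $\varepsilon$. Let the program have $m\ge2$ ratios with values in $[0,1]$ and denominators in $[1/\kappa,1]$. Suppose that $\varepsilon\le1/20$, and that $\varepsilon\le m^{-2}$ or $\log\kappa\ge m^2$. If the constraints are kept in the subproblems, or if at most $m$ of them are dualized and may be violated by $\varepsilon$, the worst-case number is, up to absolute constants,
$$\min\{m\log(\kappa/\varepsilon),\ m^2\log((1+\log\kappa)/\varepsilon)\}.$$
The upper bound is attained by a deterministic method that needs no convexity; the work between evaluations is not counted. The lower bound holds for randomized methods, linear data, and exact evaluations of both the dual function and its parametric form. Thus the dependence on $\kappa$ is eventually doubly logarithmic, while a digit of accuracy can cost order $m^2$ evaluations, against order $m$ for constant denominators. If two or more dualized constraints must hold exactly, order $\log\kappa$ evaluations are necessary for large $\kappa$, even under Slater's condition.

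**Key words.** minimax fractional programs, duality, bundle methods, oracle complexity, centerpoints

**AMS subject classifications.** 90C32, 90C60, 90C47, 49M29

## 1. Introduction

We study the cost of solving, through its dual, the generalized fractional program (GFP)

$$(P)\qquad \bar\lambda=\inf_{x\in X}\ \max_{1\le i\le m}\frac{f_i(x)}{g_i(x)},\qquad X=\{x\in Y\mid h_j(x)\le0,\ j=1,\dots,p\},$$

whose denominators are positive. Applications of this model are surveyed in [21].

Primal algorithms for $(P)$ solve a sequence of parametric minimax problems. They include the Dinkelbach-type method [10], the method of centers [19], and the inexact proximal method [22]. For explicitly given linear data there are also interior-point methods [16]. Dual algorithms [1, 2, 5, 6] approach $\bar\lambda$ from below by maximizing a quasi-concave function of the multipliers.

Boufi and Roubi [7] turned the dual approach into a bundle method. It accesses the program only through the dual function $d$ and its parametric form $\mathcal G$, both defined by minimization over a set $S$ with $X\subset S\subset Y$. They identify these evaluations as the main expense. Their analysis uses lower and upper bounds $\delta$ and $\Delta$ on the denominators. Under a quadratic growth condition, it bounds the asymptotic ratio of the outer iterations by a number no smaller than $1-\delta/\Delta$.

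This raises a question that we have not found in the literature. *How many dual evaluations are really necessary, and how does this number depend on $\kappa=\Delta/\delta$?*

Normalize the ratios to lie in $[0,1]$ and the constraint functions to lie in $[-1,1]$. Let $m\ge2$ and $\varepsilon\le1/20$, and suppose that $\varepsilon\le m^{-2}$ or $\log\kappa\ge m^2$. Suppose also that $S=X$, or that $p\le m$ and the constraints may be violated by $\varepsilon$. We prove (Theorem 4.8) that the optimal number of evaluations is of order

$$(1.1)\qquad \Phi(m,\kappa,\varepsilon)=\min\left\{m\log\frac{\kappa}{\varepsilon},\ \ m^2\log\frac{1+\log\kappa}{\varepsilon}\right\}.$$

For fixed $m$ and $\varepsilon$ this grows like $\log\log\kappa$. So the effect of the denominators can be made very small, but it cannot be removed, even for two ratios. On the other hand, for $\kappa=\varepsilon^{-m}$ the number is of order $m^2\log(1/\varepsilon)$. The dual of a GFP is then harder by a factor $m$ than Lipschitz concave maximization on the same simplex.

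The first term of (1.1) is what the center of gravity method [14, 17] gives, and the case $\kappa=1$ is essentially the classical result of Nemirovsky and Yudin [15]. We obtain the second term by running the centerpoint scheme of Basu and Oertel [4] on a geometric grid of multipliers. Chen, Li, and Yannakakis [9] use a similar elimination of grid points to compute fixed points.

Most of the work is in the lower bound. From [15] and from Braun, Guzmán, and Pokutta [8] we take binary trees of affine pieces and the idea of uncovering a hidden word letter by letter. The final count is the usual one for a conjunction of disjunctions; compare [20]. The new ingredients are a tree that hides an order of magnitude, and a construction in which the same dual variables must be searched at many different orders of magnitude.

The closest lower bounds that we know concern other problems or other oracles. Wang, Chen, and Xia [23] determine the optimal rates for a single ratio with a parametric oracle and fixed $\kappa$. Klein and Young [13] prove width-dependent bounds for Lagrangian relaxation of packing and covering programs. In convex optimization, quadratic or nearly quadratic lower bounds in the dimension are known when a query returns only a bit [3] or a function value [12]. Here every query returns a whole cut.

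Section 2 fixes the model. Section 3 gives a general localization algorithm and two ways to run it. Section 4 proves the lower bounds, and shows that the tolerance on dualized constraints cannot be dropped.

## 2. Dual evaluations

Logarithms are natural, $\mathbf 1$ is a vector of ones, and inequalities between vectors are componentwise. Put $n=m+p$, and assume $n\ge2$. Let $\Sigma$ be the unit simplex of $\mathbb R^n$, with points $y=(\alpha,\beta)\in\mathbb R^m\times\mathbb R^p$, and let $\Sigma_*=\{y\in\Sigma\mid\alpha\ne0\}$. Following [7], fix $S$ with $X\subset S\subset Y$ and define

$$d(y)=\inf_{x\in S}\frac{\alpha^\top f(x)+\beta^\top h(x)}{\alpha^\top g(x)},\qquad \mathcal G(y,\lambda)=\inf_{x\in S}\{\alpha^\top[f(x)-\lambda g(x)]+\beta^\top h(x)\}.$$

The dual problem is

$$(D)\qquad \vartheta_0=\sup_{y\in\Sigma_*}d(y).$$

We write $\mathcal C(m,p,\kappa)$ for the class of instances satisfying the following assumption.

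*Assumption 2.1.* The set $X$ is nonempty, $S$ is compact, and $f,g,h$ are continuous on $S$. On $S$ we have
$$\kappa^{-1}\le g_i\le1,\qquad 0\le f_i\le g_i,\qquad |h_j|\le1.$$

The inequalities are normalizations. To obtain them, divide $f$ and $g$ by $\Delta$, rescale $h$, and replace $f$ by $(f-\lambda_1g)/(\lambda_2-\lambda_1)$, where $[\lambda_1,\lambda_2]$ contains all the ratios on $S$.

Weak duality and $d(\alpha,0)\ge0$ give $0\le\vartheta_0\le\bar\lambda\le1$. Conditions for $\vartheta_0=\bar\lambda$ are given in [7, Theorem 2.9]; we do not need them.

**DEFINITION 2.2.** *A $d$-call at $y\in\Sigma_*$, or a $\mathcal G$-call at $(y,\lambda)\in\Sigma\times\mathbb R$, returns $(f(x),g(x),h(x))$ for an exact minimizer $x$ of the problem defining $d(y)$ or $\mathcal G(y,\lambda)$, respectively.*

Let $\vartheta_\varepsilon\le\vartheta_0$ be the value of $(D)$ when $h$ is replaced by $h-\varepsilon\mathbf 1$ and $S$ is unchanged.

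**DEFINITION 2.3.** *An $\varepsilon$-value is a number in $[\vartheta_\varepsilon-\varepsilon,\vartheta_0+\varepsilon]$. Let $N(m,p,\kappa,\varepsilon)$ be the least $N$ for which some randomized method, making at most $N$ calls of either kind, returns an $\varepsilon$-value with probability at least $2/3$ on every instance of $\mathcal C(m,p,\kappa)$, whichever minimizers the calls select.*

*Remark 2.4.* If $S=X$, it is optimal to take $\beta=0$. We may then set $p=0$, and an $\varepsilon$-value is simply a number within $\varepsilon$ of $\vartheta_0$.

An $\varepsilon$-optimal solution of $(D)$ yields an $\varepsilon$-value after one more call. Also, an exact minimizer is a valid answer to an inexact call. Lower bounds on $N$ therefore apply to the bundle method [7, Algorithm 3.3]. They do not apply to methods with other access to the data.

## 3. Dual localization method

Let $0<\varepsilon\le1$, and put
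$$a(x,\lambda)=(f(x)-\lambda g(x),\,h(x)),\qquad w(x)=(g(x),\,\mathbf 1).$$
For $x\in S$ and $\lambda\in[0,1]$, Assumption 2.1 gives

$$(3.1)\qquad |a(x,\lambda)|\le w(x),\qquad \kappa^{-1}\mathbf 1\le w(x)\le\mathbf 1.$$

### 3.1. General localization algorithm

A finite bundle $\mathcal B\subset S$ and a level $\lambda\in[0,1]$ define two convex sets,

$$\begin{aligned}K(\mathcal B,\lambda)&=\{z\in\Sigma\mid z^\top a(x,\lambda)>0\ \text{ for all }x\in\mathcal B\},\\ K_\varepsilon(\mathcal B,\lambda)&=\{z\in\Sigma\mid z^\top a(x,\lambda)\ge\varepsilon z^\top w(x)\ \text{ for all }x\in\mathcal B\}.\end{aligned}$$

**LEMMA 3.1.** *If $K_\varepsilon(\mathcal B,\lambda)=\emptyset$, then $\vartheta_\varepsilon\le\lambda+\varepsilon$.*

*Proof.* For each $(\alpha,\beta)\in\Sigma_*$, some $x\in\mathcal B$ satisfies
$$\alpha^\top f(x)+\beta^\top(h(x)-\varepsilon\mathbf 1)<(\lambda+\varepsilon)\alpha^\top g(x).\qquad\square$$

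**DEFINITION 3.2.** *A probability measure $\mu$ on $\Sigma$ is $(\rho,\chi)$-admissible if, whenever $K_\varepsilon(\mathcal B,\lambda)\neq\emptyset$, the set $K=K(\mathcal B,\lambda)$ has the following properties.*

- (C1) $\mu(K)\ge\rho$.
- (C2) *There is a point $y\in\Sigma_*$, called a center of $K$, such that $\mu\{z\in K\mid z^\top a\le0\}\ge\chi\mu(K)$ for every $a\in\mathbb R^n$ with $y^\top a\le0$.*

---

**Algorithm 3.1** General localization algorithm.

0. Choose an admissible measure. Set $\mathcal B_0=\emptyset$, $v_0=0$, and $t=0$.
1. If $K_\varepsilon(\mathcal B_t,v_t)=\emptyset$, return $v_t$.
2. Make a $d$-call at a center $y_t$ of $K(\mathcal B_t,v_t)$, and let $x_t$ be the minimizer.
3. Set $\mathcal B_{t+1}=\mathcal B_t\cup\{x_t\}$ and $v_{t+1}=\max\{v_t,d(y_t)\}$. Replace $t$ by $t+1$ and go to step 1.

---

**PROPOSITION 3.3.** *With a $(\rho,\chi)$-admissible measure, Algorithm 3.1 makes at most $1+\chi^{-1}\log(1/\rho)$ calls and returns $v\in[\vartheta_\varepsilon-\varepsilon,\vartheta_0]$.*

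*Proof.* We have $0\le v_t\le\vartheta_0\le1$, so the claim on $v$ follows from Lemma 3.1.

Put $K_t=K(\mathcal B_t,v_t)$. Since $a(x,\cdot)$ is nonincreasing, $K_{t+1}\subset K_t$, and
$$y_t^\top a(x_t,v_{t+1})\le y_t^\top a(x_t,d(y_t))=0.$$
By (C2), $\mu(K_{t+1})\le(1-\chi)\mu(K_t)$. If a call is made at iteration $t$, then (C1) gives $\rho\le(1-\chi)^t\le e^{-\chi t}$. $\square$

### 3.2. Construction of admissible measures

The next lemma allows each multiplier a *relative* error of order $\varepsilon$. The constant $\kappa$ only determines which multipliers are negligible. Put $\zeta=\varepsilon/(3\kappa)$.

**LEMMA 3.4.** *Let $y\in K_\varepsilon(\mathcal B,\lambda)$ and $b\in\zeta\Sigma$. If $y\le z\le(1+\varepsilon/2)y+b$, then $z/\mathbf 1^\top z\in K(\mathcal B,\lambda)$.*

*Proof.* Let $x\in\mathcal B$, $a=a(x,\lambda)$, and $w=w(x)$. By (3.1),
$$z^\top a\ge\varepsilon y^\top w-(z-y)^\top w\ge\frac\varepsilon2y^\top w-\zeta\ge\frac{\varepsilon}{2\kappa}-\zeta>0.\qquad\square$$

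We use two classical results. Every closed halfspace containing the centroid of a convex body contains at least $1/e$ of its volume [11]. For a finitely supported probability measure in dimension $n-1$, there is a point such that every closed halfspace containing it has measure at least $1/n$ [18]. Such a *centerpoint* necessarily lies in the convex hull of the support.

**THEOREM 3.5.** *Let $M=5\varepsilon^{-1}\log(3n\kappa/\varepsilon)$. On $\mathcal C(m,p,\kappa)$, Algorithm 3.1 with a suitable measure finds an $\varepsilon$-value with at most*
$$1+\min\{3n\log(4\kappa/\varepsilon),\ n^2\log M\}$$
*$d$-calls.*

*Proof.* We exhibit two admissible measures and apply Proposition 3.3. Let $y\in K_\varepsilon(\mathcal B,\lambda)$ and $K=K(\mathcal B,\lambda)$.

1\. Let $\mu$ be normalized volume on $\Sigma$. By Lemma 3.4, $K$ contains $(y+\zeta\Sigma)/(1+\zeta)$, so $\mu(K)\ge(\varepsilon/(4\kappa))^{n}$. The centroid of $K$ has positive coordinates and is a center with $\chi=1/3$.

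2\. Let $\Gamma$ consist of the numbers $(\zeta/n)(1+\varepsilon/2)^j$, $j=0,1,\dots$, up to the first one that is at least $1$. Since $\log(1+\varepsilon/2)\ge\varepsilon/3$, we have
$$|\Gamma|\le2+3\varepsilon^{-1}\log(n/\zeta)\le M.$$
Let $\mu$ be the law of $z/\mathbf 1^\top z$ for $z$ uniform on $\Gamma^n$. Rounding each coordinate of $y$ upward to $\Gamma$ gives a point $z$ as in Lemma 3.4, with $b=(\zeta/n)\mathbf 1$. Hence $\mu(K)\ge M^{-n}$. A centerpoint of $\mu$ conditioned on $K$ has positive coordinates and is a center with $\chi=1/n$. $\square$

*Remark 3.6.* The method also supplies solutions. The best query point, or any $(\alpha,0)$ if $v=0$, has dual value at least $v$.

At termination, the minimax theorem gives a convex combination of the vectors $a(x,v)-\varepsilon w(x)$, $x\in\mathcal B_t$, with negative entries. Suppose that $S$, $f_i$, and $h_j$ are convex and that the $g_i$ are concave. Then the same combination $\bar x$ of the minimizers satisfies $h(\bar x)<\varepsilon\mathbf 1$ and $\max_if_i(\bar x)/g_i(\bar x)<\bar\lambda+\varepsilon$.

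The doubly logarithmic bound does not require fractional subproblems.

**PROPOSITION 3.7.** *A $2\varepsilon$-value can be found with at most $1+2n\log(M^n/\varepsilon)$ $\mathcal G$-calls and no $d$-call.*

*Proof.* Start with $v=0$ and $\mathcal B=\emptyset$. Consider the pairs $(z,\lambda)$ with $z\in\Gamma^n$ and $\lambda\in\varepsilon\mathbb Z\cap(0,1]$. Call a pair alive if $\lambda>v$ and $z/\mathbf 1^\top z\in K(\mathcal B,\lambda)$.

While some pair is alive, let $\lambda$ be a median level of the alive pairs. Let $y$ be a centerpoint, counting multiplicities, of the normalized points of the alive pairs with level at least $\lambda$. Call $\mathcal G$ at $(y,\lambda)$.

If $\mathcal G(y,\lambda)\ge0$, then $d(y)\ge\lambda$, and setting $v=\lambda$ removes at least half of the alive pairs. Otherwise, adding the minimizer to $\mathcal B$ removes at least a fraction $1/(2n)$ of them. This gives the bound on the number of calls.

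At the end $v\le\vartheta_0$. Either $v+\varepsilon>1$, or no pair of level $v+\varepsilon$ is alive, in which case $K_\varepsilon(\mathcal B,v+\varepsilon)=\emptyset$ by (C1). In both cases $\vartheta_{2\varepsilon}\le\vartheta_\varepsilon\le v+2\varepsilon$. $\square$

## 4. Lower bounds on the number of evaluations

Repeating a ratio, or adding a constraint $h_j\equiv0$, does not make an instance with $p=0$ easier. Hence $N(m,p,\kappa,\varepsilon)\ge N(m',0,\kappa,\varepsilon)$ for $m'\le m$. Until subsection 4.4 we take $p=0$.

A *cut* is a pair $(u,g)\in\mathbb R^m\times\mathbb R^m$ with $g>0$ and $|u|\le g$. We often specify a cut by the linear forms $y^\top u$ and $y^\top g$. For a finite set $\mathcal P$ of cuts, put
$$\operatorname{val}\mathcal P=\max_{y\in\Sigma}\ \min_{(u,g)\in\mathcal P}\frac{y^\top u}{y^\top g}.$$

We identify $\mathcal P$ with the linear GFP on $X=S=\operatorname{conv}\mathcal P$ whose numerators and denominators at $x=(u,g)$ are $(u+g)/2$ and $g$. By the minimax theorem,
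$$\bar\lambda=\vartheta_0=(1+\operatorname{val}\mathcal P)/2.$$
If the denominators lie in $[\delta,\Delta]$, division by $\Delta$ puts this instance in $\mathcal C(m,0,\Delta/\delta)$.

A $d$-call minimizes $y^\top u/y^\top g$. A $\mathcal G$-call minimizes $y^\top(u-\xi g)$, where $\xi=2\lambda-1$. Both minima are attained on $\mathcal P$.

We will repeatedly use the inequality

$$(4.1)\qquad \frac{b-\theta a}{b+a}=-\theta+\frac{(1+\theta)b}{b+a}\le-\theta+2\tau\qquad(a>0,\ 0\le b\le\tau a,\ 0\le\theta\le1).$$

### 4.1. Covered cuts and search trees

An exact call returns the best cut of the whole instance. To keep a cut hidden, we must ensure that some other cut is always at least as good.

**DEFINITION 4.1.** *A cut $(u,g)$ is covered by $\mathcal P$ if, for all $y\ge0$ and $\xi\in\mathbb R$, some $(u',g')\in\mathcal P$ satisfies $y^\top(u'-\xi g')\le y^\top(u-\xi g)$.*

Taking $\xi=y^\top u/y^\top g$ shows that, for $d$-calls too, some cut of $\mathcal P$ is then at least as good as $(u,g)$.

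**LEMMA 4.2.** *Let $0\le\theta'<\theta\le1$ and $\operatorname{val}\mathcal P\le-\theta$. Let $(u,g)$ and $(u_0,g_0)$ be cuts such that*
$$u\ge-\theta'g,\qquad g\le g'\ \text{ for all }(u',g')\in\mathcal P,\qquad g_0\le\tfrac12(\theta-\theta')g.$$
*Then $(u,g)$ is covered by $\mathcal P\cup\{(u_0,g_0)\}$.*

*Proof.* Put $G=y^\top g$, so that $y^\top(u-\xi g)\ge-(\theta'+\xi)G$.

If $\xi\ge-\theta$, choose $(u',g')\in\mathcal P$ with $y^\top u'\le-\theta y^\top g'$. Then
$$y^\top(u'-\xi g')\le-(\theta+\xi)y^\top g'\le-(\theta+\xi)G\le-(\theta'+\xi)G.$$

If $\xi<-\theta$, then
$$y^\top(u_0-\xi g_0)\le\tfrac12(1-\xi)(\theta-\theta')G\le-(\theta'+\xi)G.$$
The last inequality holds at $\xi=-\theta$, and its right side grows at least as fast as its left side when $\xi$ decreases. $\square$

Words below have letters $\pm1$. We write $|\sigma|$ for the length of $\sigma$, and $\sigma+$ and $\sigma-$ for its two extensions by one letter. The prefixes of a word include the empty word $\emptyset$ and the word itself.

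**DEFINITION 4.3.** *Let $B\ge1$ be an integer, $0<\gamma\le1$, and $Q\ge1$. A $(B,\gamma,Q)$-tree is a family of cuts $x_\sigma=(u_\sigma,g_\sigma)$ for two ratios, indexed by the words of length at most $B+1$, with $Q^{-1}\mathbf 1\le g_\sigma\le\mathbf 1$ and the following properties.*

- (T1) *If $|\sigma|\le B$ and $\sigma'$ properly extends $\sigma$, then $x_{\sigma'}$ is covered by $\{x_\emptyset,x_{\sigma+},x_{\sigma-}\}$.*
- (T2) *If $|\sigma|\le B$, then $\operatorname{val}\{x_{\sigma+},x_{\sigma-}\}\le-\gamma$.*
- (T3) *If $|\sigma|=B$, some $z(\sigma)$ in the unit simplex of $\mathbb R^2$ satisfies $z(\sigma)^\top u_{\sigma'}\ge0$ for all prefixes $\sigma'$ of $\sigma$.*

The first tree of the next lemma is of the kind used in [15, 8] and hides the digits of a multiplier. The second hides the digits of its logarithm.

**LEMMA 4.4.** *For every $B\ge1$ there exist*

1. *a $(B,8^{-B}/4,1)$-tree;*
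2. *a $(B,1/2,Q)$-tree with $\log Q\le8\cdot4^B$.*

*Proof.* 1. Let all denominators, and $u_\emptyset$, equal $\mathbf 1$. Put $t_\emptyset=1/2$. For $|\sigma|=j\le B$, define
$$t_{\sigma\pm}=t_\sigma\pm\tfrac38\,4^{-j},\qquad (1-t,\,t)\,u_{\sigma\pm}=2^{-j}\left[\pm(t-t_\sigma)-\tfrac14\,4^{-j}\right]\quad(0\le t\le1).$$
Then $0<t_\sigma<1$ and $|u_{\sigma\pm}|\le\mathbf 1$. The minimum of these two affine functions is
$$\phi_\sigma(t)=-2^{-j}\left(|t-t_\sigma|+\tfrac14\,4^{-j}\right)\le-8^{-B}/4,$$
which gives (T2). Moreover,
$$\phi_{\sigma\pm}(t)\ge-2^{-j-1}\left(|t-t_\sigma|+\tfrac7{16}\,4^{-j}\right)\ge\phi_\sigma(t).$$
Since the denominators are equal, (T1) follows by induction.

If $\sigma'$ has the prefix $\sigma\pm$, then
$$\pm(t_{\sigma'}-t_\sigma)\ge\tfrac38\,4^{-j}\left(1-\tfrac13\right)=\tfrac14\,4^{-j}.$$
Thus (T3) holds with $z(\sigma')=(1-t_{\sigma'},t_{\sigma'})$.

2\. Put $\tau=1/(8B+8)$, $L=2^B$, and $\theta_j=1-4j\tau$. For $|\sigma|=j\le B$, let
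$$t_\sigma=\sum_{i=1}^j\sigma_i2^{B-i},\qquad a_+=y_1,\qquad a_-=\tau^{t_\sigma}y_2,$$
and define
$$y^\top u_{\sigma\pm}=\tau^{(2j+1)L}(\tau a_\mp-\theta_ja_\pm),\qquad y^\top g_{\sigma\pm}=\tau^{(2j+1)L}(\tau a_\mp+a_\pm).$$
Let $Q=\tau^{-(2B+3)L}$ and $u_\emptyset=g_\emptyset=Q^{-1}\mathbf 1$. Then
$$\log Q=(2B+3)2^B\log(8B+8)\le8\cdot4^B.$$

Since $|t_\sigma|\le L-1$, the entries of $g_{\sigma\pm}$ lie in $[\tau^{(2j+2)L},\tau^{2jL}]$. So the denominators of nonempty words do not increase with the length, and each is at least $g_\emptyset/\tau$.

Choose the sign for which $a_\pm\ge a_\mp$. By (4.1),
$$\operatorname{val}\{x_{\sigma+},x_{\sigma-}\}\le-\theta_j+2\tau\le-1/2,$$
which is (T2). Cuts of words longer than $j+1$ satisfy $u\ge-\theta_{j+1}g$. Lemma 4.2, with $\theta=\theta_j-2\tau$ and $\theta'=\theta_{j+1}$, therefore gives (T1).

Finally, if $|\sigma'|=B$ and $\sigma'$ has the prefix $\sigma\pm$, then $\pm(t_{\sigma'}-t_\sigma)\ge1$. At $y=(1,\tau^{-t_{\sigma'}})$ this says $\tau a_\mp\ge a_\pm$, and so $y^\top u_{\sigma\pm}\ge0$. Normalizing $y$ gives (T3). $\square$

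### 4.2. Construction of the hard instances

Fix a $(B,\gamma,Q)$-tree and integers $1\le R\le k$. We form an array of *cells* $(r,l)$, with rows $r=0,\dots,R-1$ and columns $l=1,\dots,k$. Each cell will carry a copy $\{x^{r,l}_\sigma\}$ of the tree. All cells of column $l$ use the same pair $z_l\in\mathbb R^2$ of coordinates of $y$. Put $s_l=\mathbf 1^\top z_l$.

The *hidden data* are a word $\sigma^{r,l}$ of length $B$ for each cell, and distinct columns $l_0,\dots,l_{R-1}$.

An *open* cell contributes the cuts $x^{r,l}_\sigma$ for all prefixes $\sigma$ of its word. A *closed* cell contributes these and the two terminal cuts, indexed by $\sigma^{r,l}+$ and $\sigma^{r,l}-$. In the instance $\mathcal P_*$, the cells $(r,l_r)$ are open and all others are closed. The instance $\mathcal P_r$ is obtained from $\mathcal P_*$ by closing $(r,l_r)$ as well.

We use two versions of this construction.

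**The flat array.** Here $R=1$ and $y=(z_1,\dots,z_k)\in\mathbb R^{2k}$. The cut $x^{0,l}_\sigma$ is given by
$$y^\top u=z_l^\top u_\sigma,\qquad y^\top g=z_l^\top g_\sigma+Q^{-1}\sum_{l'\ne l}s_{l'}.$$
The denominators lie in $[1/Q,1]$, and

$$(4.2)\qquad \operatorname{val}\mathcal P_*\ge0,\qquad \operatorname{val}\mathcal P_0\le-\gamma/k.$$

For the first inequality, put all the weight on column $l_0$ and use (T3). For the second, take $l$ with $s_l$ largest. Every cut of that cell has $y^\top g\le k\,z_l^\top g_\sigma$, and (T2) applies to its terminal cuts.

**The linked array.** Here each column has a third coordinate $b_l$, so that $y\in\mathbb R^{3k}$. Put
$$\tau=\frac{\gamma}{8R},\qquad \theta_r=\gamma-4r\tau,\qquad \nu=\frac{\tau^2}{Q},\qquad \eta=\frac{\nu}{3k},$$
and
$$\pi_{r,l}=\eta^{2r+1}\,\mathbf 1^\top y+\eta^{-2r}b_l.$$
The cut $x^{r,l}_\sigma$ is given by
$$y^\top u=z_l^\top u_\sigma+\pi_{r,l},\qquad y^\top g=z_l^\top g_\sigma+\pi_{r,l}.$$

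Every instance also contains a *base cut* $u=g=\eta^{6R}\mathbf 1$, and a *link* $(u^r,g^r)$ for each row. With $A_r=\{1,\dots,k\}\setminus\{l_0,\dots,l_{r-1}\}$, the link is
$$y^\top u^r=\eta^{2R+2r}\sum_{l\in A_r}(\nu s_l-\theta_r\pi_{r,l}),\qquad y^\top g^r=\eta^{2R+2r}\sum_{l\in A_r}(\nu s_l+\pi_{r,l}).$$

The form $\pi_{r,l}$ acts as a switch: when it exceeds $s_l$, all cuts of the cell have nonnegative numerators. The link of row $r$ requires some cell of that row to be switched on. Different rows can be switched on at different magnitudes of $s_l$, which lets them share the variables $z_l$.

In both arrays, the terms added to $z_l^\top u_\sigma$ and $z_l^\top g_\sigma$ do not depend on $\sigma$. Hence (T1) holds within every cell.

A *wall of row $r$* consists of the link of that row and, from each cell of the row, one pair $x^{r,l}_{\sigma+},x^{r,l}_{\sigma-}$. The word $\sigma$, of length at most $B$, may depend on $l$.

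**LEMMA 4.5.** *The linked array has the following properties.*

1. *All denominators lie in $[\eta^{6R},\eta^{-2R}]$.*
2. $\operatorname{val}\mathcal P_*\ge0$.
3. *Every wall $\mathcal W$ of row $r$ satisfies $\operatorname{val}\mathcal W\le-\theta_r+2\tau$. In particular, $\operatorname{val}\mathcal P_r\le-\gamma/2$.*
4. *The link of a row $q>r$ is covered by the base cut together with any wall of row $r$.*

*Proof.* 1. The denominators of cell cuts have entries in $[\eta^{2R-1},\eta^{-2R}]$. For the links, note that
$$\eta^{2r}\pi_{r,l}=\eta^{4r+1}\,\mathbf 1^\top y+b_l,$$
and that the sets $A_r$ are nonempty and decreasing. Hence

$$(4.3)\qquad \eta^{6R-1}\mathbf 1\le g^{R-1}\le\dots\le g^0\le\eta^{2R}(\nu+k\eta+1)\mathbf 1\le\eta^{2R-1}\mathbf 1.$$

2\. For $q=0,\dots,R-1$, set
$$z_{l_q}=\eta^{2q}z(\sigma^{q,l_q}),\qquad b_{l_q}=\eta^{4q+1}.$$
Set all other coordinates to zero. Then $1\le\mathbf 1^\top y\le2$. We check that $y^\top u\ge0$ for all cuts of $\mathcal P_*$.

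This is clear for the base cut and for cells with $z_l=0$. For the open cells it follows from (T3). For a cell $(r,l_q)$ with $q\ne r$, we have $|z_{l_q}^\top u_\sigma|\le\eta^{2q}$, whereas
$$\pi_{r,l_q}\ge\max\{\eta^{2r+1},\eta^{4q+1-2r}\}\ge\eta^{2q-1}.$$
Here the first term is used if $r<q$, and the second if $r>q$.

Finally, each $l\in A_r$ has $b_l\le\eta^{4r+1}$, and so $\pi_{r,l}\le3\eta^{2r+1}$. Therefore
$$\sum_{l\in A_r}\pi_{r,l}\le3k\eta^{2r+1}=\nu s_{l_r}.$$
Since $l_r\in A_r$ and $\theta_r\le1$, this gives $y^\top u^r\ge0$.

3\. Let $y\in\Sigma$. If $\nu\sum_{A_r}s_l\le\tau\sum_{A_r}\pi_{r,l}$, the link has ratio at most $-\theta_r+2\tau$ by (4.1).

Otherwise, some $l\in A_r$ has $\pi_{r,l}<\tau s_l/Q$. By (T2), one of the two cuts that the wall takes from this cell, say $x^{r,l}_{\sigma'}$, satisfies $z_l^\top u_{\sigma'}\le-\gamma G$, where $G=z_l^\top g_{\sigma'}\ge s_l/Q$. By (4.1), its ratio is at most
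$$\frac{\pi_{r,l}-\gamma G}{\pi_{r,l}+G}\le-\gamma+2\tau\le-\theta_r+2\tau.$$
The instance $\mathcal P_r$ contains a wall of row $r$, and $\theta_r-2\tau\ge\gamma/2$.

4\. We have $u^q\ge-(\theta_r-4\tau)g^q$. By part 1 and (4.3), $g^q$ is at most every denominator of the wall, and the base denominator is at most $\eta g^q\le\tau g^q$. Apply Lemma 4.2 with $\theta=\theta_r-2\tau$ and $\theta'=\theta_r-4\tau$. $\square$

### 4.3. Counting the calls

**LEMMA 4.6.** *Consider either array. Suppose that a randomized method makes at most $N$ calls and, for all hidden data and all selections of minimizers, accepts $\mathcal P_*$ and rejects each $\mathcal P_r$ with probability at least $2/3$. Then*
$$N\ge BR(k-R+1)/36.$$

*Proof.* Draw all letters independently and uniformly. Independently of them, draw $(l_0,\dots,l_{R-1})$ uniformly.

Fix an order on the labels of the cuts: the base cut first, then the cell cuts by increasing word length, then the links by increasing row. Each call returns the first optimal cut of the instance. For the flat array, ignore the base cut and the links throughout.

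*Step 1: Simulating the calls.* We compute the answers while uncovering the hidden data gradually. At any time, a prefix $\omega$ of the word of each cell is known. A cell whose whole word is known may be *tested*, which tells us whether it is open.

Let $r_0$ be the first row in which no cell has been found open, or $R$ if there is no such row. Form a list consisting of

- the base cut and the links of the rows $r\le r_0$;
- in each cell, the cuts indexed by the prefixes of $\omega$;
- in each cell not found open, the two cuts indexed by $\omega+$ and $\omega-$.

The list depends only on what has been uncovered, because its links involve only $l_0,\dots,l_{r_0-1}$.

Every cut of the instance that is not listed is covered by listed cuts preceding it in the order. For cell cuts this is (T1). For links it is part 4 of Lemma 4.5, since the list contains a wall of row $r_0$ when $r_0<R$. Consequently, if the first optimal cut of the list belongs to the instance, it is the correct answer.

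To answer a call, take the first optimal cut of the list. It is known to belong to the instance unless it is indexed by $\omega\pm$ in an untested cell. In that case we proceed as follows.

- If $|\omega|<B$, uncover the next letter, and return the cut if this letter matches its last one.
- If $|\omega|=B$, test the cell, and return the cut if the cell is closed.

If the cut is not returned, update the list and repeat. The procedure terminates, since each repetition uncovers new data. It is valid on $\mathcal P_*$ and on every $\mathcal P_r$.

*Step 2: Few cells are tested.* Consider the run on $\mathcal P_*$. Each uncovered letter matches with conditional probability $1/2$, and a match ends the call. So the expected number of uncovered letters is at most $2N$.

Let $V_r$ be the number of cells tested in row $r$. Each test requires $B$ uncovered letters in its cell, and hence

$$(4.4)\qquad B\sum_r\mathbb E V_r\le2N.$$

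*Step 3: Every row needs many tests.* Let $T_r$ be the event that $(r,l_r)$ is tested in the run on $\mathcal P_*$. With the same hidden data and the same random choices of the method, the runs on $\mathcal P_*$ and $\mathcal P_r$ coincide until this test. Outside $T_r$ they give the same output, so one of them errs. Thus $\Pr(T_r)\ge1/3$.

Now condition on the words, on the random choices of the method, and on all $l_q$ with $q\ne r$. Then $l_r$ is uniform on $k'=k-R+1$ columns.

The run on $\mathcal P_r$ does not depend on $l_r$. Indeed, all cells of row $r$ are closed, so no link of a later row is ever listed. This run therefore tests cells of row $r$ in a fixed order. The event $T_r\cap\{V_r\le t\}$ forces $l_r$ to be among the first $\lfloor t\rfloor$ columns in that order, so it has probability at most $t/k'$.

Removing the conditioning, we obtain
$$\mathbb EV_r=\int_0^\infty\Pr(V_r>t)\,dt\ge\int_0^{k'/3}\left(\frac13-\frac t{k'}\right)dt=\frac{k'}{18}.$$
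Together with (4.4), this proves the lemma. $\square$

**PROPOSITION 4.7.** *Suppose that a $(B,\gamma,Q)$-tree exists, and let $1\le R\le k$.*

1. *If $m\ge2k$, $\kappa\ge Q$, and $\varepsilon<\gamma/(4k)$, then $N(m,p,\kappa,\varepsilon)\ge Bk/36$.*
2. *If $m\ge3k$, $\kappa\ge(192k^3Q/\gamma^2)^{8R}$, and $\varepsilon<\gamma/8$, then $N(m,p,\kappa,\varepsilon)\ge BR(k-R+1)/36$.*

*Proof.* The instance $\mathcal P_*$ has $\vartheta_0\ge1/2$. By (4.2) and Lemma 4.5, the instances $\mathcal P_r$ have $\vartheta_0\le1/2-\gamma/(2k)$ in the flat array, and $\vartheta_0\le1/2-\gamma/4$ in the linked array. An $\varepsilon$-value therefore distinguishes them from $\mathcal P_*$.

The quotients $\Delta/\delta$ are at most $Q$ and $\eta^{-8R}$, respectively, and $\eta^{-1}=192kR^2Q/\gamma^2$. Apply Lemma 4.6. $\square$

We can now prove the main result.

**THEOREM 4.8.** *There are absolute constants $c,C>0$ with the following property. Let $m\ge2$, $0\le p\le m$, $\kappa\ge1$, and $0<\varepsilon\le1/20$. If $\varepsilon\le m^{-2}$ or $\log\kappa\ge m^2$, then*
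$$c\,\Phi(m,\kappa,\varepsilon)\le N(m,p,\kappa,\varepsilon)\le C\,\Phi(m,\kappa,\varepsilon),$$
*with $\Phi$ as in (1.1). The upper bound is attained deterministically with $d$-calls. The lower bound holds for linear instances with $S=X$.*

*Proof.* Put $E=\log(1/\varepsilon)>1$ and $W=\log\kappa$, so that
$$\Phi=\min\{m(E+W),\ m^2(E+\log(1+W))\}.$$
We write $\gtrsim$ for an inequality up to a positive absolute factor.

Under either hypothesis, $\log m\le E+W$. Since $n\le2m$, it follows that $\log M=O(E+\log(1+W))$, and Theorem 3.5 gives the upper bound.

For the lower bound, the instances $f=0$ and $f=g$ show that $N\ge1$. We prove two estimates.

*First estimate.* If $\varepsilon\le m^{-2}$, then

$$(4.5)\qquad N\gtrsim\min\{m(E+W),\ m^2E\}.$$

If $E\le20$, then $m$ is bounded and $N\ge1$ suffices. Otherwise, take the first tree of Lemma 4.4 with $B=\lfloor E/10\rfloor$. Then $\gamma\ge\varepsilon^{1/3}$. Since $m\le\varepsilon^{-1/2}$, we get $\varepsilon<\gamma/(8m)$, so both accuracy conditions of Proposition 4.7 hold.

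Part 1 of that proposition, with $k=\lfloor m/2\rfloor$, gives $N\gtrsim mE$. This proves (4.5) if $m=2$ or $W\le24E$. In the remaining case, take
$$k=\lfloor m/3\rfloor,\qquad R=\min\{\lceil k/2\rceil,\ \lfloor W/(24E)\rfloor\}.$$
Since $192k^3/\gamma^2\le\varepsilon^{-3}$, part 2 applies. It gives $N\gtrsim EmR\gtrsim\min\{m^2E,mW\}$, and (4.5) follows.

*Second estimate.* If $W\ge m^2$, then

$$(4.6)\qquad N\gtrsim m^2\log(1+W).$$

Because $N\ge1$, we may assume that $W$ exceeds a large absolute constant. Take the second tree of Lemma 4.4 with $B=\lfloor(\log W)/5\rfloor$. Then $\gamma=1/2$ and $\log Q\le8W^{1/3}$.

If $m=2$, use part 1 of Proposition 4.7 with $k=1$. If $m\ge3$, use part 2 with $k=\lfloor m/3\rfloor$ and $R=\lceil k/2\rceil$. Its hypotheses hold because $\varepsilon<1/16$ and
$$8R\log(768k^3Q)=O(W^{5/6}).$$
This proves (4.6).

*Conclusion.* If $W<m^2$, then $\varepsilon\le m^{-2}$ and $\log(1+W)\le2E$, so (4.5) suffices. If $W\ge m^2$ and $\varepsilon>m^{-2}$, then $E\le\log W$, so (4.6) suffices. In the remaining case both estimates hold, and $\Phi$ is at most the sum of their right sides. $\square$

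### 4.4. Dualized constraints without tolerance

Definition 2.3 allows the dualized constraints to be relaxed by $\varepsilon$. Slater's condition cannot replace this tolerance, even with the largest possible margin.

**PROPOSITION 4.9.** *Let $m\ge1$, $p\ge2$, and $\kappa\ge p^2$. Consider the instances of $\mathcal C(m,p,\kappa)$ for which $h(\hat x)=-\mathbf 1$ at some $\hat x\in S$. To compute $\vartheta_0$ within $1/5$ on these instances, $O((m+p)\log\kappa)$ calls suffice, and randomized methods need $\Omega(p\log\kappa)$ calls.*

*Proof.* If $d(\alpha,\beta)\ge0$, evaluation at $\hat x$ gives $\mathbf 1^\top\beta\le\mathbf 1^\top\alpha$. At such a point, relaxing the constraints by $\varepsilon$ lowers $d$ by at most $\varepsilon\kappa$. Hence $\vartheta_\varepsilon\ge\vartheta_0-\varepsilon\kappa$, and Theorem 3.5 with $\varepsilon=1/(10\kappa)$ gives the upper bound.

For the lower bound, one call is always necessary, so we may assume that $\kappa$ is large. By repeating ratios and constraints, we may also take $m=1$ and $p=2k$. Let $B$ be the largest integer with $8^{B+1}k\le\kappa$. Then $B\gtrsim\log\kappa$.

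Let $\mathcal P$ be an instance of the flat array built from the first tree of Lemma 4.4. Put $\theta=\gamma/k$, so that $\theta/2\ge1/\kappa$. Let $S=Y$ be the convex hull of the triples
$$(f,g,h)=(1,1,-\mathbf 1)\qquad\text{and}\qquad (f,g,h)=\left(0,\ \frac\theta2,\ \frac{u+\theta\mathbf 1}2\right),\quad (u,\mathbf 1)\in\mathcal P.$$
Triples of the second kind differ only in $h$. A call to this instance can therefore be answered by one call to $\mathcal P$ and a comparison with the first triple.

If $\operatorname{val}\mathcal P\le-\theta$, the minimax theorem gives a convex combination of triples of the second kind with $h\le0$. Then $\vartheta_0=\bar\lambda=0$.

If $\operatorname{val}\mathcal P\ge0$, choose $y$ in the unit simplex with $y^\top u\ge0$ for all cuts. For $(\alpha,\beta)=(2,y)/3$, every triple has ratio at least $1/2$, so $\vartheta_0\ge1/2$.

By (4.2) and Lemma 4.6, at least $Bk/36$ calls are needed. $\square$

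## 5. Conclusions

Under the hypotheses of Theorem 4.8, formula (1.1) gives the number of evaluations needed to solve the dual of a GFP, and randomization changes it by at most a constant factor. For $\varepsilon\le m^{-2}$, the center of gravity method is optimal while $\log\kappa=O(m\log(1/\varepsilon))$. For larger $\kappa$, centerpoints of a geometric grid are optimal.

The results also show what the free choice of $S$ in [7] can cost. For fixed $m,p\ge2$ and fixed small accuracy, approximating $\vartheta_0$ takes order $\log\log\kappa$ evaluations when $S=X$. It can take order $\log\kappa$ when the constraints are dualized and not relaxed.

We have counted evaluations only. The grid has exponentially many points, and we make no claim that its centerpoints can be found in polynomial time. We have also not determined the exact order for $p\gg m$, or when both $\varepsilon>m^{-2}$ and $\log\kappa<m^2$, and a gap remains in Proposition 4.9 for $p\ll m$.
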